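# Regression Specification Testing with More Parameters than Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression specification test normally starts from a fit of the null model, and therefore needs more responses than parameters. We show that auxiliary covariates remove this requirement for linear and convex models, and we determine the resulting detection boundaries.

There are $n$ labeled and $N$ unlabeled observations, and the null family lies in the span of $d$ features of bounded leverage. The misspecification satisfies a source condition of order $r$ for a kernel with eigenvalue decay $j^{-1/s}$. Suppose that $n+N\gtrsim d\log d$ and that there are enough covariates to estimate the kernel operator. Then every linear family can be tested at squared separation $n^{-4r/(4r+s)}$, however large $d$ is. For convex families with $d\ge n$, the worst-case boundary is $d/(n+N)$ plus $n^{-2r/(2r+s)}$, $(\log n/n)^{1/2}$ or $n^{-r/s}$, according as $r$ is larger than, equal to or smaller than $s/2$. In the last regime, detecting the misspecification is harder than estimating a function of the same smoothness. For smooth nonconvex families with $d\ge n$, no amount of auxiliary data makes the worst-case boundary vanish. All upper and lower bounds match up to constants, and our test has finite-sample level.

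## 1 Introduction

Regression models with many fixed effects, large dictionaries or shape restrictions are often used when responses are scarce and covariates are plentiful. The available responses may then be too few to fit the model. This paper asks whether they can still refute it.

Let $m(x)=\mathbb E(Y\mid X=x)$, and let $P_X$ be the unknown law of $X$. Given known features $\mathbf v=(v_1,\dots,v_d)^\top$ and a closed set $\Theta\subset\mathbb R^d$, put
$$
\mathcal G=\{\theta^\top\mathbf v:\theta\in\Theta\},\qquad \mathcal V=\operatorname{span}\{v_1,\dots,v_d\}.
$$
We call $\mathcal G$ *linear* if $\Theta=\mathbb R^d$ and *convex* if $\Theta$ is convex. The null hypothesis $H_0$ is that $m=g$ holds $P_X$-almost surely for some $g\in\mathcal G$. We observe $n$ independent copies of $(X,Y)$ and $N$ further independent copies of $X$.

Our starting point is Sang, Lin and Zhu (2026), who bring the spectral regularization of Hagrass, Sriperumbudur and Li (2024) to specification testing. Their formulation imposes smoothness only on the conditional residual $\mathbf f=m-g^\star$, where $g^\star$ is a nearest point of $\mathcal G$ to $m$ in $L^2(P_X)$. Let $(\sigma_j,\phi_j)$ be the positive eigenvalues and normalized eigenfunctions of a kernel $K$ under $P_X$. The source ball and the alternatives are
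$$
\mathcal F_{r,B}=\Big\{f=\sum_j\sigma_j^ru_j\phi_j:\ \sum_ju_j^2\le1,\ \|f\|_\infty\le B\Big\},
$$
$$
H_1(\Delta):\quad \mathbf f\in\mathcal F_{r,B},\qquad \|\mathbf f\|^2\ge\Delta .
$$
For a parametric family of fixed dimension with a root-$n$ consistent estimator, they obtain the rate $n^{-4r/(4r+s)}$. This has the form familiar from Guerre and Lavergne (2002) and Ingster and Suslina (2003). Their auxiliary covariates serve to estimate the kernel operator.

Since neither $m$ nor $g^\star$ has to be smooth, these alternatives remain meaningful when $\mathcal G$ is far too large to fit. Tests for growing dimension, however, typically rely on a fit, obtained either from slow growth of $d$ (Tan and Zhu, 2019) or from sparsity (Shah and Bühlmann, 2018; Janková et al., 2020). For convex hypotheses in a $d$-dimensional Gaussian model, Blanchard, Carpentier and Gutzeit (2018) show that the squared separation lies between $\sqrt d/n$ and $d/n$. The orthant attains the upper end up to logarithms. Juditsky and Nemirovski (2002) find rates close to estimation rates for shape constraints on a smooth signal. In these two works the hardest testing problems are about as hard as estimating the whole signal, which is impossible in our setting when $d\gg n$.

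Knowledge of the covariate law is known to save labels in other problems. Examples are active property testing (Balcan et al., 2012), estimation of explained variance (Kong and Valiant, 2018), model-X inference (Candès et al., 2018) and two-sample testing (Lee, Shekhar and Kim, 2026). We determine how far it can replace the fit in a specification test.

### 1.1 Contributions and Overview

- **Method.** We use the auxiliary covariates to compute the moments that the null model predicts, and the labels to check them. The resulting test has finite-sample level for every $d$ and $N$ (Theorem 1).

- **Detection boundaries.** We find the worst-case boundary as a function of $n$, $N$, $d$ and the curvature of $\mathcal G$ (Theorems 2 and 3). When $d\ge n$ and the sample-size condition (3.4) holds, it is as follows.

| Null families | Minimax order of $\Delta$ |
|---|---|
| Linear | $n^{-4r/(4r+s)}$ |
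| Convex, $r>s/2$ | $n^{-2r/(2r+s)}+d/(n+N)$ |
| Convex, $r=s/2$ | $(\log n/n)^{1/2}+d/(n+N)$ |
| Convex, $r<s/2$ | $n^{-r/s}+d/(n+N)$ |
| Curvature at most a fixed $\gamma>0$ | $1$ |

- **Necessity of the auxiliary data.** With fewer than about $d\log d$ covariates, even a fixed departure from a linear family can be undetectable. For convex families with $d\ge n$, an unknown covariate shift of fixed size also prevents a vanishing boundary (Theorem 4).

Section 2 constructs the test and Section 3 states the main results. Section 4 gives examples and treats infinite-dimensional families. Section 5 concludes, and Appendices A–C contain the proofs.

### 1.2 Notation

Write $M=n+N$ and $q=\min(d,n)$, and assume $n\ge3$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P_X)$, and $\|\cdot\|_\infty$ refers to $L^\infty(P_X)$. For operators, $\|\cdot\|$ is the operator norm. We write $Ph=\int h\,dP$.

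The kernel $K$ is bounded and measurable, and its reproducing kernel Hilbert space $\mathcal H_K$ is separable. Put $K_x=K(x,\cdot)$ and $L=\mathbb E(K_X\otimes K_X)$. The functions $\sqrt{\sigma_j}\phi_j$ are orthonormal eigenvectors of $L$ in $\mathcal H_K$.

The error probabilities $\alpha,\beta>0$ satisfy $\alpha+\beta<1$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\alpha,\beta,r,s,B$ and on the constants $C_K,C_V,\kappa$ introduced below.

## 2 Spectral Regularized Statistics without a Fitted Model

### 2.1 Pooled Moment Restrictions

Split the data into three blocks $b=0,1,2$. Each has $n_1=\lfloor n/3\rfloor$ labeled and $\lfloor N/3\rfloor$ unlabeled observations, hence $M_1=n_1+\lfloor N/3\rfloor$ covariates. Let $\mathbb P_b$ average over the labeled observations of block $b$. Let $\mathbb Q_b$ average over all its covariates, including the labeled ones. For a real or Hilbert-valued function $h$, define
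$$
\xi_{b,g}(h)=\mathbb P_b(Yh)-\mathbb Q_b(gh). \tag{2.1}
$$
For $N=0$ this is the usual residual moment. For large $N$, a candidate $g$ can no longer make it vanish by interpolating the labels.

Given $\mathbb Q_b$, the labeled covariates are a simple random sample from the pool. Hence $\xi_{b,m}(h)$ is centered even when $h$ depends on $\mathbb Q_b$. In particular, let $\Pi_b$ be the least-squares projection onto $\mathcal V$ in $L^2(\mathbb Q_b)$. Then
$$
\xi_{b,g}(h-\Pi_bh)=\mathbb P_b\{Y(h-\Pi_bh)\}\qquad\text{for every }g\in\mathcal V. \tag{2.2}
$$
The right side contains no parameter and has mean exactly zero under $H_0$.

Projecting the instruments to remove the effect of parameter estimation is an established device; see Escanciano and Goh (2014), and Escanciano (2026) for orthogonalized kernel tests. Projecting on the pooled sample keeps it effective when $d>n$.

### 2.2 Test Statistics

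Let $L_b=\mathbb Q_b(K_X\otimes K_X)$. For $0<\lambda_0\le\lambda$ and $\nu=\min(2r,1)$, define
$$
\varphi(t)=(t+\lambda)^\nu(t+\lambda_0)^{1-\nu},\qquad \widehat A=\varphi(L_0),
$$
$$
\Phi(x)=\widehat A^{-1/2}K_x,\qquad \Sigma_b=\mathbb Q_b(\Phi\otimes\Phi).
$$
This is Tikhonov regularization if $\lambda_0=\lambda$ or $r\ge1/2$. Otherwise it gives extra weight to eigenvalues below $\lambda$. These carry little of $\|\mathbf f\|^2$, but the corresponding part of $\mathbf f$ can interact with the unknown and possibly large function $g-g^\star$.

The first statistic looks for departures from $\mathcal V$:
$$
S=\langle\zeta_1,\zeta_2\rangle_K,\qquad \zeta_b=\mathbb P_b\{Y(\Phi-\Pi_b\Phi)\}. \tag{2.3}
$$
To use the constraint $\theta\in\Theta$, call $g\in\mathcal G$ *admissible* if
$$
\mathbb Q_1g^2\le1,\qquad \sup_{v\in\mathcal V,\ \mathbb Q_1v^2\le1}\xi_{1,g}(v)^2\le\frac{3d}{\alpha n_1}, \tag{2.4}
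$$
$$
\|\xi_{1,g}(\Phi)\|_K^2\le\frac{3\operatorname{Tr}\Sigma_1}{\alpha n_1}. \tag{2.5}
$$
The test is
$$
T=\mathbf 1\Big\{S^2>\frac{3\operatorname{Tr}(\Sigma_1\Sigma_2)}{\alpha n_1^2}\ \text{ or no }g\in\mathcal G\text{ is admissible}\Big\}.
$$

**Remark 1.** Let $G_0$ be the kernel matrix of block 0, and let $\mathbf k(x)$ be the vector of kernel values between $x$ and that block. With $\omega(t)=\{1/\varphi(t)-1/\varphi(0)\}/t$, functional calculus gives
$$
\langle\Phi(x),\Phi(x')\rangle_K=K(x,x')/\varphi(0)+M_1^{-1}\mathbf k(x)^\top\omega(G_0/M_1)\mathbf k(x').
$$
The constraints (2.4)–(2.5) are convex and quadratic in $\theta$. For convex $\Theta$, computing $T$ therefore requires matrix operations and one convex feasibility problem.

## 3 Calibration and Detection Boundaries

We use the following conditions.

**Assumption 1 (Response).** $\mathbb E(Y^2\mid X)\le1$ almost surely.

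Any other known bound reduces to this one by rescaling, and heteroskedasticity is allowed. Sang, Lin and Zhu (2026) bound the moments of the noise. We bound the response itself because no fitted model is subtracted from it.

**Assumption 2 (Kernel).** For some $s\in(0,1)$, $\sigma_j\le C_Kj^{-1/s}$ and $\|\phi_j\|_\infty\le C_K$ for all $j$.

This is weaker than Assumption 5 of that paper.

**Assumption 3 (Leverage).** $\|v\|_\infty^2\le C_Vd\,\|v\|^2$ for every $v\in\mathcal V$.

This is the usual stability condition for least squares (Cohen, Davenport and Leviatan, 2013). It requires neither sparsity nor identification of $\theta$.

**Assumption 4 (Curvature at most $\gamma$).** If $u\in L^2(P_X)$ has a nearest point $g^\star$ in $\mathcal G$, then
$$
\langle u-g^\star,g-g^\star\rangle\le\gamma\,\|u-g^\star\|\,\|g-g^\star\|^2\qquad\text{for all }g\in\mathcal G.
$$

Convex families satisfy this with $\gamma=0$, and $\gamma=\infty$ means no restriction. Intermediate values correspond to the sets of positive reach of Federer (1959).

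### 3.1 Finite-Sample Calibration

**Theorem 1.** *Under Assumption 1 and $H_0$, $\mathbb P(T=1)\le\alpha$ for every $N$, $d$, $\Theta$, $K$ and $0<\lambda_0\le\lambda$.*

### 3.2 Power and Minimax Analysis

Put $\Delta_{\rm lin}=n^{-4r/(4r+s)}$. Let $\delta_{n,q}$ be the unique positive solution of
$$
n\delta^2=\sum_{j=1}^q\min(\delta,j^{-2r/s}). \tag{3.1}
$$
Appendix C shows that $\delta_{n,q}=q/n$ if $q\le n^{s/(2r+s)}$, and that otherwise
$$
\delta_{n,q}\asymp\begin{cases}n^{-2r/(2r+s)},&r>s/2,\\ \{\log(eq^2/n)/n\}^{1/2},&r=s/2,\\ q^{1/2-r/s}n^{-1/2},&r<s/2.\end{cases} \tag{3.2}
$$
Define
$$
\Delta(\gamma)=\Delta_{\rm lin}+\delta_{n,q}+\frac qn\min\Big\{1,\ \frac d{n+N}+\gamma^2\frac qn\Big\}. \tag{3.3}
$$

We tune the test by setting
$$
k=\bar\Delta^{-s/(2r)},\qquad \lambda=k^{-1/s},\qquad \lambda_0=k_0^{-1/s}.
$$
The *linear tuning* is $\bar\Delta=\Delta_{\rm lin}$ and $k_0=k$. The *general tuning* is $\bar\Delta=\max(\Delta_{\rm lin},\delta_{n,q})$ and $k_0=\max(k,q)$. Neither depends on $\gamma$. Let $\Pi$ denote the orthogonal projection onto $\mathcal V$ in $L^2(P_X)$.

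**Theorem 2.** *Fix $r,B>0$ and $\kappa\in(0,1]$. There is a constant $C_*$ with the following property. Suppose that Assumptions 1–3 hold and*
$$
n+N\ge C_*D\log(eD),\qquad D=\max\{d,\ n^{2s/(4r+s)}\}. \tag{3.4}
$$

*(i) Let $\mathcal G$ be linear, and use the linear tuning. Then $\mathbb P(T=0)\le\beta$ on $H_1(C_*\Delta_{\rm lin})$. More generally, this holds whenever $m=g+f$ with*
$$
g\in\mathcal V,\qquad f\in\mathcal F_{r,B},\qquad \|f-\Pi f\|\ge\kappa\|f\|,\qquad \|f\|^2\ge C_*\Delta_{\rm lin}.
$$

*(ii) Let Assumption 4 hold with $\gamma\in[0,\infty]$, and use the general tuning. Then $\mathbb P(T=0)\le\beta$ on $H_1(C_*\Delta(\gamma))$.*

The second entry of $D$ corresponds to the auxiliary sample size required by Sang, Lin and Zhu (2026). Thus about $d\log d$ further covariates extend their rate to linear families of any dimension, with no further labels.

For the converse, call a separation $\Delta$ *undetectable* if every test of level $\alpha$ has Type II error greater than $\beta$ somewhere on $H_1(\Delta)$. Both hypotheses are restricted to laws satisfying Assumptions 1–4, and we take $C_K,C_V\ge2$.

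**Theorem 3.** *There are $c>0$ and a kernel on $[0,1)^2$, depending only on $s$, such that the following hold whenever $n+N\ge d$.*

*(i) There is a linear family for which $c\Delta_{\rm lin}$ is undetectable.*

*(ii) For every $\gamma\in[0,\infty]$, there is a family of curvature at most $\gamma$ for which $c\Delta(\gamma)$ is undetectable. If $\gamma=0$, it is a convex polyhedron.*

Under (3.4), the worst-case boundary is therefore of order $\Delta_{\rm lin}$ for linear families and $\Delta(0)$ for convex families. For arbitrary families it is of order $\Delta_{\rm lin}+q/n$, where $q/n$ is the usual cost of fitting the model.

**Remark 2.** For $r<s/2$, the convex boundary $n^{-r/s}$ is slower than the estimation rate $n^{-2r/(2r+s)}$ associated with the source ball. The same exponent, and the same transition at $r=s/2$, are known for minimum contrast estimators (Birgé and Massart, 1993). There the slower rate is a defect of the estimator. Here it binds every test, even when $P_X$ is known.

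**Remark 3.** Part (i) follows from the classical hypercube argument. For part (ii), we draw two random codebooks of regression functions at each resolution level. They induce almost the same law of the data, by the soft-covering principle of Wyner (1975) and Han and Verdú (1993). We then build a polyhedron that contains one collection and excludes the other. Random polyhedra are used for other lower bounds by Nazarov (2003) and Klivans, O'Donnell and Servedio (2008). The additional requirement here is that the facet normals lie in $\mathcal F_{r,B}$, although the codewords themselves are rough.

The next result concerns the amount and the distribution of the auxiliary data.

**Theorem 4.** *For the kernel of Theorem 3, the following hold.*

*(i) If $n+N\le d(\log d-C)$, there is a linear family for which the fixed separation $\min(B,1/2)^2$ is undetectable.*

*(ii) Let $d\ge n\ge C$ and $0<\eta\le c$. Suppose that the auxiliary covariates have a law $P_0$ of which it is only known that $|dP_X/dP_0-1|\le\eta$. Then there is a convex family for which $c\eta^2$ is undetectable for every $N$.*

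In fixed dimension, a bounded covariate shift does not affect the rate of Sang, Lin and Zhu (2026). Part (ii) shows that this robustness is lost for large convex families.

## 4 Examples and Infinite-Dimensional Families

**Example 1 (Many fixed effects).** Let $X=(U,W)$ with $U$ uniform on $\{1,\dots,d\}$, and let $H_0$ state that $m$ depends only on $U$. Assumption 3 holds with $C_V=1$. If $d\gg n^2$, then with probability tending to one no two labeled observations share a level, so all least-squares residuals are zero.

Nevertheless, $N\gtrsim d\log d$ auxiliary covariates suffice to detect $m(U,W)=\theta_U+f(W)$ at the rate $n^{-4r/(4r+s)}$. By Theorem 2(i), this holds under Assumptions 1–2 whenever $f\in\mathcal F_{r,B}$ and $\mathbb E\operatorname{Var}\{f(W)\mid U\}\ge\kappa^2\|f\|^2$.

Finite dimension is not essential for convex families. Let $\mathcal G$ be any class of functions bounded by one that has a countable subset dense for pointwise convergence. For independent random signs $\epsilon_i$, put
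$$
\mathfrak R=\mathbb E\sup_{g\in\mathcal G}\Big|\frac1{M_1}\sum_{i=1}^{M_1}\epsilon_ig(X_i)\Big|.
$$
Use the general tuning with $q=n$. Let $T'$ reject when $\inf_{g\in\mathcal G}\|\xi_{1,g}(\Phi)\|_K^2$ exceeds the right side of (2.5).

**Proposition 1.** *Under Assumptions 1–2, $T'$ has level $\alpha$. If $n+N\ge Cn\log n$, its power is at least $1-\beta$ whenever some $f\in\mathcal F_{r,B}$ satisfies*
$$
\inf_{g\in\mathcal G}\langle f,m-g\rangle\ge\|f\|^2\ge C(\delta_{n,n}+\mathfrak R).
$$
*For convex $\mathcal G$, the choice $f=\mathbf f$ shows that this covers $H_1(C(\delta_{n,n}+\mathfrak R))$.*

**Example 2 (Networks of unrestricted width).** Let $\mathcal G$ be the convex hull of the functions $\pm\mathbf 1\{a^\top x\ge t\}$ on $\mathbb R^p$. The standard Vapnik–Chervonenkis bound gives $\mathfrak R\lesssim\sqrt{p/(n+N)}$. The complexity of the null model thus enters only through a term that unlabeled data can make arbitrarily small.

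## 5 Concluding Remarks

Auxiliary covariates remove the dependence of the detection boundary on the dimension of a linear model. For convex models they leave a dimension-free cost, which changes form at $r=s/2$. For curved models they cannot in general replace the fit.

Our lower bounds concern the worst family in each class, and particular families can be easier. The critical values come from Markov's inequality and are conservative, and the tuning uses $r$ and $s$. Sharper calibration and adaptation remain to be studied. So do linear families under covariate shift, and nonconvex families of infinite-dimensional span, such as generalized linear models.

## Appendix A. Error Analysis

Note that $n_1\asymp n$ and $M_1\asymp M$. "With high probability" (w.h.p.) means with probability at least $1-\beta/100$, and no proof intersects more than 100 such events. Moment bounds give w.h.p. bounds by Markov's inequality. Implicit constants never depend on $C_*$, which is chosen last. Put
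$$
\varepsilon=\sqrt{q/n},\qquad A=\varphi(L),\qquad \Sigma=\widehat A^{-1/2}L\widehat A^{-1/2},\qquad \mathcal N=\sum_j\frac{\sigma_j}{\varphi(\sigma_j)}.
$$
Under either tuning, $\lambda^{2r}=\bar\Delta$, $1\le k\le n^{2s/(4r+s)}$ and $k_0\le D$.

**Lemma 1 (Sampling error).** *Suppose Assumption 1 holds. Let $\mathcal S$ be the $\sigma$-field generated by block 0 and the measures $\mathbb Q_1,\mathbb Q_2$. For $b=1,2$ and every $\mathcal S$-measurable real function $h$,*
$$
\mathbb E\{\xi_{b,m}(h)^2\mid\mathcal S\}\le\mathbb Q_bh^2/n_1 .
$$
*Consequently, with $z_b=\xi_{b,m}(\Phi-\Pi_b\Phi)$,*
$$
\begin{gathered}
\mathbb E\Big\{\sup_{v\in\mathcal V,\,\mathbb Q_1v^2\le1}\xi_{1,m}(v)^2\Bigm|\mathcal S\Big\}\le\frac d{n_1},\qquad
\mathbb E\{\|\xi_{1,m}(\Phi)\|_K^2\mid\mathcal S\}\le\frac{\operatorname{Tr}\Sigma_1}{n_1},\\
\mathbb E(z_b\otimes z_b\mid\mathcal S)\preceq\Sigma_b/n_1 .
\end{gathered} \tag{A.1}
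$$

*Proof.* Write
$$
\xi_{b,m}(h)=\mathbb P_b\{(Y-m)h\}+(\mathbb P_b-\mathbb Q_b)(mh).
$$
The first term is centered given all covariates, so the two terms are uncorrelated given $\mathcal S$. The first has conditional variance $\mathbb Q_b\{\operatorname{Var}(Y\mid X)h^2\}/n_1$. The second is the error of a sample mean under sampling without replacement, and its conditional second moment is at most $\mathbb Q_b(m^2h^2)/n_1$. Adding them and using Assumption 1 proves the first claim.

The first two bounds in (A.1) follow by summing over orthonormal bases of $\mathcal V\subset L^2(\mathbb Q_1)$ and of $\mathcal H_K$. The third uses $\mathbb Q_b(h-\Pi_bh)^2\le\mathbb Q_bh^2$ with $h=\langle\Phi,u\rangle_K$. ∎

In the rest of this appendix, Assumptions 1–3 and (3.4) hold with $C_*$ large.

**Lemma 2 (Design error).** *For each fixed $h\in L^2(P_X)$,*
$$
\mathbb E\sup_{v\in\mathcal V,\,\|v\|\le1}|(\mathbb Q_b-P_X)(hv)|^2\le C_Vd\|h\|^2/M_1. \tag{A.2}
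$$
*Moreover, w.h.p., for all blocks $b$ and all $v\in\mathcal V$,*
$$
\mathbb Q_bv^2\ge\tfrac12\|v\|^2,\qquad \tfrac12(L+\lambda_0)\preceq L_b+\lambda_0\preceq\tfrac32(L+\lambda_0). \tag{A.3}
$$
*The operator inequality for $b=0$ implies*
$$
\tfrac14A\preceq\widehat A\preceq3A,\qquad \|\Sigma\|\le4,\qquad \operatorname{Tr}\Sigma\le4\mathcal N,\qquad \|\Phi\|_K^2\lesssim k_0\quad P_X\text{-a.s.} \tag{A.4}
$$
*Together with the inequality for block $b$, it also implies $\|\Sigma_b\|\le6$.*

*Proof.* Let $(e_j)$ be an orthonormal basis of $\mathcal V$ in $L^2(P_X)$. Assumption 3 gives $\sum_je_j^2\le C_Vd$ almost surely. Summing the variances of $\mathbb Q_b(he_j)$ proves (A.2).

Assumption 2 gives $\sum_j\sigma_j/(\sigma_j+t)\lesssim t^{-s}$ for $0<t\le1$. Hence, almost surely,
$$
\|(L+\lambda_0)^{-1/2}K_X\|_K^2=\sum_j\frac{\sigma_j\phi_j(X)^2}{\sigma_j+\lambda_0}\lesssim k_0 .
$$
Apply Lemma 6 of Appendix C to the vectors $(e_j(X))_j$ and $(L+\lambda_0)^{-1/2}K_X$, with $R\asymp D$. By (3.4), this proves (A.3).

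With $u=t+\lambda_0$, we have
$$
u\le\varphi(t)\le u+\lambda^\nu u^{1-\nu}\le2\varphi(t).
$$
The function $u^{1-\nu}$ is operator monotone, so (A.3) gives $A/4\preceq\widehat A\preceq3A$. The other claims follow from this and from $L+\lambda_0\preceq A$. ∎

**Lemma 3 (Approximation error).** *Let $f=\sum_jf_j\phi_j\in\mathcal F_{r,B}$ and $h=\sum_{\sigma_j\ge\lambda_0}f_j\phi_j$. Then*
$$
\|f-h\|\le\lambda_0^r\le\bar\Delta^{1/2},\qquad \langle h,Ah\rangle_K\lesssim\|f\|^2+\bar\Delta. \tag{A.5}
$$
*If $k_0=k$, then $\mathcal N\lesssim k$. Under the general tuning, $q\le k$ implies $\varepsilon^2\le\bar\Delta$, whereas $q>k$ implies*
$$
\varepsilon\lambda_0^r\le\bar\Delta,\qquad \mathcal N\lesssim n\bar\Delta. \tag{A.6}
$$

*Proof.* The first bound in (A.5) is immediate from the source condition. For $t\ge\lambda_0$,
$$
\varphi(t)/t\le2(1+\lambda/t)^\nu\le4+2(\lambda/t)^{2r}.
$$
Since $\langle h,Ah\rangle_K=\sum_{\sigma_j\ge\lambda_0}f_j^2\varphi(\sigma_j)/\sigma_j$, the second bound follows. If $k_0=k$ or $\nu=1$, then $\varphi(t)=t+\lambda$ and $\mathcal N\lesssim k$.

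Under the general tuning $\bar\Delta\ge\delta_{n,q}$, so
$$
\sum_{j\le q}\min(\bar\Delta,j^{-2r/s})\le n\bar\Delta^2. \tag{A.7}
$$
If $q\le k$, every summand equals $\bar\Delta$, and hence $q/n\le\bar\Delta$.

Let $q>k$. Every summand is at least $q^{-2r/s}=\lambda_0^{2r}$, which gives $\varepsilon\lambda_0^r\le\bar\Delta$. The first $\lfloor k\rfloor$ summands give $k\lesssim n\bar\Delta$, which settles the case $\nu=1$. If $\nu=2r<1$, use
$$
t/\varphi(t)\le\min\{1,\ t^{2r}/\bar\Delta,\ t\lambda_0^{2r-1}/\bar\Delta\}.
$$
By (A.7), the indices $j\le q$ contribute at most $Cn\bar\Delta$ to $\mathcal N$. The remaining indices contribute at most
$$
Cq^{1-1/s}\lambda_0^{2r-1}/\bar\Delta=Cq\lambda_0^{2r}/\bar\Delta\le Cn\bar\Delta. \qquad ∎
$$

**Lemma 4 (Localization).** *W.h.p., every $g\in\mathcal G$ satisfying (2.4) obeys*
$$
\|\Pi\mathbf f\|+\|g-g^\star\|\lesssim\varepsilon .
$$

*Proof.* Put $v=\Pi m-g$. If $d>n$, then $\varepsilon=1$, and (2.4) and (A.3) give $\|v\|\le1+\sqrt2$. If $d\le n$, write
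$$
\mathbb Q_1v^2=\xi_{1,g}(v)-\xi_{1,m}(v)-(\mathbb Q_1-P_X)\{(m-\Pi m)v\}.
$$
By (2.4) and (A.1)–(A.3), w.h.p. each term is at most $C\varepsilon(\mathbb Q_1v^2)^{1/2}$ in absolute value, simultaneously for all such $g$. Thus $\|v\|\lesssim\varepsilon$ in both cases.

By Pythagoras' theorem, $g^\star$ is also a nearest point of $\mathcal G$ to $\Pi m$. Therefore $\|\Pi\mathbf f\|=\|\Pi m-g^\star\|\le\|v\|$ and $\|g-g^\star\|\le2\|v\|$. ∎

**Lemma 5 (The projected statistic).** *Let $k_0=k$, and let $m=g+f$ with $g\in\mathcal V$ and $f\in\mathcal F_{r,B}$. Suppose that $\|f-\Pi f\|\ge\kappa\|f\|$ and $\|f\|^2\ge C_*\bar\Delta$. Then $S^2$ exceeds its critical value with probability at least $1-\beta$.*

*Proof.* Put $\rho=\|f\|$ and $f_\perp=f-\Pi f$. Condition on block 0 and assume (A.4). Since $m-f_\perp\in\mathcal V$ and $\Pi_b$ is self-adjoint in $L^2(\mathbb Q_b)$,
$$
\zeta_b=z_b+\mathbb Q_b(f_\perp\Phi)-\mathbb Q_b(\Phi\,\Pi_bf_\perp)=\mu+E_b+R_b,
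$$
where
$$
\begin{aligned}
\mu&=P_X(f_\perp\Phi),\\
E_b&=z_b+(\mathbb Q_b-P_X)(f\Phi),\\
R_b&=-(\mathbb Q_b-P_X)(\Phi\,\Pi f)-\mathbb Q_b(\Phi\,\Pi_bf_\perp).
\end{aligned}
$$

*Signal.* Take $h$ from Lemma 3. Then $\|\widehat A^{1/2}h\|_K\lesssim\rho$, and
$$
\langle\mu,\widehat A^{1/2}h\rangle_K=\langle f_\perp,h\rangle\ge\kappa^2\rho^2-\rho\bar\Delta^{1/2}\ge\kappa^2\rho^2/2.
$$
Also $\|\mu\|_K\le\|\Sigma\|^{1/2}\rho$. Hence $\|\mu\|_K\asymp\rho$.

*Remainder.* By (A.4), the first term of $R_b$ has mean squared norm at most $C\rho^2k/M$. By (A.3) and $f_\perp\perp\mathcal V$, the second has norm at most
$$
\|\Sigma_b\|^{1/2}\{\mathbb Q_b(\Pi_bf_\perp)^2\}^{1/2}\lesssim\sup_{v\in\mathcal V,\,\|v\|\le1}|(\mathbb Q_b-P_X)(f_\perp v)|.
$$
Thus (A.2) and (3.4) give, w.h.p.,
$$
\|R_b\|_K\le C\rho\sqrt{D/M}\le\|\mu\|_K/4 .
$$
It follows that $\langle\mu+R_1,\mu+R_2\rangle_K\ge\|\mu\|_K^2/4$.

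*Noise.* By (A.1) and $\|f\|_\infty\le B$, we have $\mathbb E(E_b\otimes E_b)\preceq C\Sigma/n$. Blocks 1 and 2 are independent, and $\operatorname{Tr}\Sigma^2\lesssim k$. Hence, w.h.p.,
$$
|\langle E_1,E_2\rangle_K|\lesssim\sqrt k/n,\qquad |\langle\mu+R_1,E_2\rangle_K|\lesssim\|\mu+R_1\|_K/\sqrt n,
$$
and the second bound also holds with the indices exchanged. Therefore
$$
S\ge c\rho^2-C\rho/\sqrt n-C\sqrt k/n .
$$
Since $\mathbb E\operatorname{Tr}(\Sigma_1\Sigma_2)=\operatorname{Tr}\Sigma^2$, the critical value for $|S|$ is w.h.p. at most $C\sqrt k/n$. The claim follows from $1/n\le\sqrt k/n\le\Delta_{\rm lin}\le\rho^2/C_*$. ∎

## Appendix B. Proofs of the Main Results

### B.1 Proof of Theorem 1

Let $m=g_0$ almost surely, with $g_0\in\mathcal G$. Since $|m|\le1$, we have $\mathbb Q_1g_0^2\le1$. By (A.1) and Markov's inequality, $g_0$ violates each of the other two admissibility constraints with probability at most $\alpha/3$.

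By (2.2), $\zeta_b=z_b$. The vectors $z_1$ and $z_2$ are independent given $\mathcal S$, so (A.1) yields
$$
\mathbb E(S^2\mid\mathcal S)\le\operatorname{Tr}(\Sigma_1\Sigma_2)/n_1^2 .
$$
A third application of Markov's inequality completes the proof. ∎

### B.2 Proof of Theorem 2

Part (i) is Lemma 5, since $\Pi\mathbf f=0$ for a linear family. For part (ii), put $\rho=\|\mathbf f\|$.

*Case 1: $q\le k$.* Here $k_0=k$ and $\varepsilon^2\le\bar\Delta\le\rho^2/C_*$. If $\|\Pi\mathbf f\|>\rho/2$, Lemma 4 shows that w.h.p. no $g$ is admissible. Otherwise Lemma 5 applies with $\kappa=1/2$.

*Case 2: $q>k$.* Take $h$ from Lemma 3 with $f=\mathbf f$. All bounds below hold w.h.p., simultaneously for every admissible $g$.

Since $\operatorname{Tr}\Sigma_1$ has conditional mean $\operatorname{Tr}\Sigma$ given block 0, (2.5) and (A.4)–(A.6) give
$$
\xi_{1,g}(h)=\langle\widehat A^{1/2}h,\xi_{1,g}(\Phi)\rangle_K\lesssim\rho\sqrt{\mathcal N/n}\lesssim\rho\bar\Delta^{1/2}. \tag{B.1}
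$$
Put $w=g-g^\star$, so that $\|w\|\lesssim\varepsilon$ by Lemma 4. From $m-g=\mathbf f-w$ we obtain
$$
\begin{aligned}
\xi_{1,g}(h)={}&\|h\|^2+\{\xi_{1,m}(h)+(\mathbb Q_1-P_X)(\mathbf fh)\}\\
&-(\mathbb Q_1-P_X)(wh)-\langle w,\mathbf f\rangle+\langle w,\mathbf f-h\rangle .
\end{aligned}
$$
The five terms satisfy the following bounds.

1. By (A.5), $\|h\|^2\ge\rho^2-\bar\Delta$.
2. By Lemma 1 and $\|\mathbf f\|_\infty\le B$, the term in braces is at most $C\rho/\sqrt n$ in absolute value.
3. By (A.2), $|(\mathbb Q_1-P_X)(wh)|\lesssim\rho\varepsilon\sqrt{d/M}$.
4. By Cauchy–Schwarz and Assumption 4, $\langle w,\mathbf f\rangle\le C\rho\varepsilon\min(1,\gamma\varepsilon)$.
5. By (A.5) and (A.6), $|\langle w,\mathbf f-h\rangle|\lesssim\varepsilon\lambda_0^r\le\bar\Delta$.

Combine these with (B.1), and use $d\le M$. The existence of an admissible $g$ then implies
$$
\rho^2\lesssim\Delta(\gamma)+\rho\,\Delta(\gamma)^{1/2}.
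$$
This contradicts $\rho^2\ge C_*\Delta(\gamma)$ when $C_*$ is large. ∎

### B.3 Proof of Theorem 3

Let $\psi_{l,i}$, for $l\ge0$ and $1\le i\le2^l$, be the Haar wavelets on $[0,1)$. For $x=(x_1,x_2)$, define
$$
K(x,x')=1+\sum_{l\ge0}2^{-(l+1)/s}\sum_{i=1}^{2^l}\psi_{l,i}(x_1)\psi_{l,i}(x_1').
$$
This kernel is bounded because $s<1$.

In every construction, $X_1$ is uniform and independent of $X_2$. The constant function then has eigenvalue 1. The level-$l$ wavelets span an eigenspace with eigenvalue $2^{-(l+1)/s}$, and this eigenspace has an orthonormal basis of $\pm1$-valued Walsh functions. Hence Assumption 2 holds. We always take $Y\in\{-1,1\}$ with conditional mean $m$, so Assumption 1 holds. Feature vectors are padded with zeros to length $d$.

Let
$$
\mathcal W_l=\Big\{2^{-l/2}\sum_{i=1}^{2^l}\pm\psi_{l,i}\Big\}.
$$
Each $w\in\mathcal W_l$ satisfies $|w|=1$ and $\int w=0$. For independent uniform $w,w'\in\mathcal W_l$, the integral $\int ww'$ is an average of $2^l$ independent signs.

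A separation is undetectable if some mixture of null laws and some mixture of alternatives are at total variation distance less than $1-\alpha-\beta$. It suffices to treat separately the four quantities
$$
\Delta_{\rm lin},\qquad \delta_{n,q},\qquad \frac{qd}{nM},\qquad \frac qn\min\Big(1,\frac{\gamma^2q}n\Big).
$$
Except in Step 3, the design is uniform and all functions depend only on $x_1$.

**Step 1: The term $\Delta_{\rm lin}$.** Let $\mathcal G$ consist of the constants. Choose $l$ with $2^l\le n^{2s/(4r+s)}<2^{l+1}$, and let $\rho^2=c\Delta_{\rm lin}$. For small $c$ and every $w\in\mathcal W_l$, the function $m=\rho w$ belongs to $\mathcal F_{r,B}$ and is its own residual.

Relative to $m=0$, the likelihood ratio of the uniform mixture has second moment
$$
\mathbb E\Big(1+\rho^2\!\int ww'\Big)^n\le\exp(n^2\rho^4/2^{l+1})\le e^{c^2}.
$$
Taking $c$ small proves part (i).

Let $l_0$ be the constant of Lemma 7 in Appendix C. The other three quantities are at most $q/n$, so Step 1 covers them when $q<2^{l_0+1}$. From now on assume $q\ge2^{l_0+1}$. Define $\bar l$ by $2^{\bar l+1}\le q<2^{\bar l+2}$, and put
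$$
\tau_l^2=2^l/(128n).
$$

**Step 2: The term $\delta=\delta_{n,q}$.** Let $\mathcal V$ consist of the step functions on $2^{\bar l+1}$ equal intervals, which satisfies Assumption 3. All sums over $l$ run over $\Lambda=\{l_0,\dots,\bar l\}$. For $\mathbf w=(w_l)\in\prod_l\mathcal W_l$, put
$$
m_{\mathbf w}=\sum_l\tau_lw_l .
$$
Since $2^{\bar l}\le n/2$, we have $|m_{\mathbf w}|\le\sum_l\tau_l\le1/2$.

Relative to the law with level $l$ deleted from $m_{\mathbf w}$, the likelihood ratio of the data has second moment at most $(1+4\tau_l^2/3)^n\le\exp(2^l/64)$. Lemma 7 therefore supplies codebooks $\mathcal C^0=\prod_l\mathcal C_l^0$ and $\mathcal C^1=\prod_l\mathcal C_l^1$ whose mixtures are at distance less than $1-\alpha-\beta$.

*The residuals.* Put $\omega_l=\min(\delta,2^{-2lr/s})$. Grouping the terms of (3.1) into dyadic blocks gives
$$
\sum_l\omega_l\tau_l^2\asymp\delta^2. \tag{B.2}
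$$
Indeed, the terms with $2^{l-1}<j\le2^l$ are at least $\omega_l$, and those with $j\ge2^l$ are at most $\omega_l$. The boundedly many terms with $j<2^{l_0}$ are at most $\delta\le2^{2l_0r/s}\omega_{l_0}$.

For a small constant $c_1\le1/4$, define
$$
a_l=\frac{c_1\omega_l\tau_l}{\delta},\qquad \rho^2=\frac14\sum_la_l\tau_l,\qquad f_{\mathbf w}=\rho+\sum_la_lw_l .
$$
Then $0\le a_l\le\tau_l/4$, and (B.2) gives $\|f_{\mathbf w}\|^2\ge\rho^2\asymp c_1\delta$. Since $\omega_l2^{2lr/s}\le1$, the squared source norm of $f_{\mathbf w}$ is
$$
\rho^2+\sum_la_l^22^{2(l+1)r/s}\lesssim c_1\delta+\frac{c_1^2}{\delta^2}\sum_l\omega_l\tau_l^2\lesssim c_1 .
$$
Also $\|f_{\mathbf w}\|_\infty\le\rho+c_1\sum_l\tau_l\lesssim\sqrt{c_1}$. Hence $f_{\mathbf w}\in\mathcal F_{r,B}$ when $c_1$ is small.

*The polyhedron.* Define
$$
\mathcal G=\{g\in\mathcal V:\langle g,f_{\mathbf w'}\rangle\le t\ \text{ for all }\mathbf w'\in\mathcal C^1\},\qquad t=\sum_la_l(\tau_l-a_l)-\rho^2 .
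$$
Note that $t\ge\frac12\sum_la_l\tau_l$.

If $\mathbf w\in\mathcal C^0$ and $\mathbf w'\in\mathcal C^1$, then $\langle w_l,w_l'\rangle\le1/2$ for each $l$. Therefore
$$
\langle m_{\mathbf w},f_{\mathbf w'}\rangle=\sum_la_l\tau_l\langle w_l,w_l'\rangle\le t,
$$
so $m_{\mathbf w}$ satisfies $H_0$.

If $\mathbf w,\mathbf w'\in\mathcal C^1$, then $g^\star=m_{\mathbf w}-f_{\mathbf w}$ satisfies
$$
\langle g^\star,f_{\mathbf w'}\rangle=\sum_la_l(\tau_l-a_l)\langle w_l,w_l'\rangle-\rho^2\le t,
$$
with equality at $\mathbf w'=\mathbf w$. Thus $g^\star\in\mathcal G$, and $\langle f_{\mathbf w},g-g^\star\rangle\le0$ for every $g\in\mathcal G$. So $g^\star$ is the nearest point to $m_{\mathbf w}$, the residual is exactly $f_{\mathbf w}$, and $m_{\mathbf w}$ satisfies $H_1(c\delta)$.

**Step 3: The term $qd/(nM)$.** Now all functions depend only on $x_2$. Choose $l$ with $2^{l+1}\le d<2^{l+2}$, and let $\mathcal V$ consist of the step functions on $2^{l+1}$ equal intervals. Put
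$$
\tau^2=\frac{\min(2^l,n)}{128n},\qquad \eta^2=\frac{2^l}{128M},\qquad \rho=\tfrac12\min(B,1)\,\tau\eta .
$$
For $w\in\mathcal W_l$, let $X_2$ have density $1+\eta w\ge1/2$, and let $m=\tau w$. Assumption 3 holds with $C_V=2$.

Relative to the uniform design with $m=0$, the likelihood ratio of all the data has second moment
$$
(1+\eta^2)^M(1+\tau^2)^n\le\exp(2^l/64). \tag{B.3}
$$
Take $\mathcal C^0,\mathcal C^1$ from Lemma 7 with $\Lambda=\{l\}$, and define
$$
\mathcal G=\Big\{g\in\mathcal V:\int_0^1g\,(1+\eta w')\le\tau\eta-\rho\ \text{ for all }w'\in\mathcal C^1\Big\}.
$$

For $w\in\mathcal C^0$, we have $\int\tau w(1+\eta w')\le\tau\eta/2\le\tau\eta-\rho$, so $H_0$ holds.

For $w\in\mathcal C^1$, the function $g^\star=\tau w-\rho$ satisfies every constraint, with equality at $w'=w$. Under the design density $1+\eta w$, it follows that $\langle\rho,g-g^\star\rangle\le0$ for all $g\in\mathcal G$. The residual is therefore the constant $\rho\in\mathcal F_{r,B}$, and $\rho^2\asymp qd/(nM)$.

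**Step 4: The curvature term.** Let $\gamma>0$, $l=\bar l$ and $\tau=\tau_{\bar l}$, and take $\mathcal V$ as in Step 2. Apply Lemma 7 to the laws with $m=\tau w$, $w\in\mathcal W_l$. For distinct codewords, the points $\tau w$ are at distance at least $\tau$.

Fix a smooth function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1/5,\infty)$. On the span $\mathcal U$ of the level-$l$ wavelets, define
$$
\Psi(u)=\rho\sum_{w\in\mathcal C^1}\chi\big(\|u-\tau w\|^2/\tau^2\big),\qquad \rho=c\min(\tau,\gamma\tau^2).
$$
Let $\mathcal G=\{u-\Psi(u):u\in\mathcal U\}$, where $\Psi(u)$ is read as a constant function. The summands of $\Psi$ have disjoint supports, so its Hessian has norm at most $H=C_\chi\rho/\tau^2$, with $C_\chi$ universal. For small $c$, we have $H\le2\gamma$, $\rho H<1$ and $\rho\le\min(B,1)$.

To verify Assumption 4, let $g^\star=u^\star-\Psi(u^\star)$ be nearest to some function, with residual $f$. The first-order condition gives, for $g=u-\Psi(u)$,
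$$
\begin{aligned}
\langle f,g-g^\star\rangle&=-\langle f,1\rangle\{\Psi(u)-\Psi(u^\star)-\langle\nabla\Psi(u^\star),u-u^\star\rangle\}\\
&\le\tfrac H2\|f\|\,\|u-u^\star\|^2\le\gamma\|f\|\,\|g-g^\star\|^2 .
\end{aligned}
$$

For $w\in\mathcal C^0$, we have $\Psi(\tau w)=0$, so $H_0$ holds. For $w\in\mathcal C^1$, we have $\Psi(\tau w)=\rho$ and $\nabla\Psi(\tau w)=0$. Using $\Psi^2\ge\rho^2+2\rho(\Psi-\rho)$, we get
$$
\|\tau w-g\|^2=\|u-\tau w\|^2+\Psi(u)^2\ge\rho^2+(1-\rho H)\|u-\tau w\|^2 .
$$
The nearest point is therefore $\tau w-\rho$, and the residual is the constant $\rho$. Since $\rho^2\asymp(q/n)\min(1,\gamma^2q/n)$, the proof is complete. ∎

### B.4 Proof of Theorem 4

*(i)* Divide the range of $x_2$ into $d+1$ equal intervals. Let $\mathcal G=\mathcal V$ consist of the step functions with zero integral, and let $m\equiv\min(B,1/2)$.

Under the uniform design, $m$ is its own residual. If $X_2$ is instead uniform outside one interval, then $m$ agrees almost surely with a member of $\mathcal V$, so $H_0$ holds. Assumption 3 holds in both cases.

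Choose the omitted interval uniformly. The likelihood ratio of this null mixture to the alternative is $Z/\mathbb EZ$, where $Z$ counts the intervals containing no covariate. The indicators of emptiness are negatively correlated, so $\operatorname{Var}(Z/\mathbb EZ)\le1/\mathbb EZ$. Finally,
$$
\mathbb EZ=(d+1)(1+1/d)^{-M}\ge de^{-M/d}\ge e^C .
$$
The total variation distance is thus less than $1-\alpha-\beta$ for large $C$.

*(ii)* Repeat Step 3 of B.3 with the given $\eta$, drawing the auxiliary covariates from the uniform law. The left side of (B.3) becomes $\{(1+\eta^2)(1+\tau^2)\}^n$. Since $2^l>n/4$, the bound holds for $\eta^2\le1/512$. Now $\tau\asymp1$, so $\rho^2\asymp\eta^2$. ∎

## Appendix C. Additional Lemmas and Proofs

**Lemma 6.** *Let $U_1,\dots,U_{M_1}$ be i.i.d. in a separable Hilbert space, with $\|U_i\|^2\le R$ and $R\ge1$. Suppose that $\Gamma=\mathbb E(U_1\otimes U_1)$ has norm at most one. Then*
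$$
\mathbb P\Big(\Big\|\frac1{M_1}\sum_iU_i\otimes U_i-\Gamma\Big\|>\frac12\Big)\le8(R+1)e^{-M_1/(18R)}.
$$

*Proof.* We use Theorem 7.7.1 of Tropp (2015). If $Z_i$ are independent centered symmetric matrices with $\|Z_i\|\le R$ and $\sum_i\mathbb EZ_i^2\preceq V$, then for $t\ge\|V\|^{1/2}+R/3$,
$$
\mathbb P\Big\{\lambda_{\max}\Big(\sum_iZ_i\Big)\ge t\Big\}\le4\frac{\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Rt/3}\Big).
$$
The lemma is trivial if $M_1<18R$. Otherwise take $Z_i=\pm(U_i\otimes U_i-\Gamma)$, $t=M_1/2$ and $V=M_1R(\Gamma+e\otimes e)$ for a unit vector $e$. Then $M_1R\le\|V\|\le2M_1R$ and $\operatorname{Tr}V\le M_1R(R+1)$, which gives the claim in finite dimension. The general case follows by compressing to increasing finite-dimensional subspaces. ∎

**Lemma 7 (Indistinguishable codebooks).** *There is an integer $l_0\ge1$, depending only on $\alpha$ and $\beta$, with the following property. Let $\Lambda$ be a finite set of integers that are at least $l_0$, and let $Q_{\mathbf w}$, $\mathbf w\in\prod_{l\in\Lambda}\mathcal W_l$, be probability laws. Suppose that, for each $l$ and each value of the other coordinates, there is a law $Q$ such that*
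$$
\int(dQ_{\mathbf w}/dQ)^2\,dQ\le\exp(2^l/64)\qquad\text{for all }w_l\in\mathcal W_l .
$$
*Then there are disjoint nonempty sets $\mathcal C_l^0,\mathcal C_l^1\subset\mathcal W_l$ such that:*

*(a) distinct $w,w'\in\mathcal C_l^0\cup\mathcal C_l^1$ satisfy $\int ww'\le1/2$;*

*(b) the uniform mixtures of $Q_{\mathbf w}$ over $\prod_l\mathcal C_l^0$ and over $\prod_l\mathcal C_l^1$ are at total variation distance less than $1-\alpha-\beta$.*

*Proof.* Let $\mathcal C_l^0$ and $\mathcal C_l^1$ each consist of $J_l=\lceil\exp(2^l/32)\rceil$ uniform draws from $\mathcal W_l$, with all draws independent.

By Hoeffding's inequality, two given draws have $\int ww'>1/2$ with probability at most $\exp(-2^l/8)$. The probability that some pair at some level does so is at most $8\sum_l\exp(-2^l/16)$. Outside this event the draws are distinct and (a) holds.

Pass from one mixture to the other by switching one level at a time. At level $l$, fix the other coordinates, which are independent of the two level-$l$ codebooks. The two mixture densities with respect to $Q$ are independent averages of $J_l$ i.i.d. elements of $L^2(Q)$ with the same mean. Their expected squared $L^2(Q)$ distance is at most $2\exp(2^l/64)/J_l$.

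By Cauchy–Schwarz and the convexity of total variation, the expected cost of this switch is at most $\exp(-2^l/128)$. The expected distance in (b) is therefore at most $\sum_{l\ge l_0}\exp(-2^l/128)$. For large $l_0$, Markov's inequality shows that (a) and (b) hold together with positive probability. ∎

**Proof of (3.2).** After dividing (3.1) by $\delta$, the left side is increasing and the right side is nonincreasing. This gives existence, uniqueness, the bound $\delta\le q/n\le1$ and inequality (A.7). If $q\le n^{s/(2r+s)}$, then $\delta=q/n$ solves (3.1).

Otherwise $\delta\ge q^{-2r/s}$, so $J=\delta^{-s/(2r)}$ lies in $[1,q]$, and
$$
n\delta^2\asymp J\delta+\sum_{J<j\le q}j^{-2r/s}\asymp\begin{cases}J\delta,&r>s/2,\\ \log(eq\delta),&r=s/2,\\ q^{1-2r/s},&r<s/2.\end{cases}
$$
The first and third cases give (3.2) directly. In the second, put $x=\sqrt n\,\delta$ and $y=q/\sqrt n\ge1$. Then $x^2\asymp\log(exy)$ and $xy\ge1$, whence $x\gtrsim1$ and $x^2\asymp\log(ey)$. ∎

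**Proof of Proposition 1.** The level follows from (A.1), as in B.1.

For the power, note that $\bar\Delta\asymp\delta_{n,n}$ by (3.2). Also (3.1) gives $\delta_{n,n}\ge n^{-r/s}$, so $k\le\sqrt n$ and $k_0=n$. The kernel part of Lemma 2 needs only $M\ge Cn\log n$, and (A.6) holds with $\varepsilon=1$.

Put $\rho=\|f\|$ and take $h$ from Lemma 3. As in (B.1), w.h.p. acceptance implies that $\xi_{1,g}(h)\le C\rho\bar\Delta^{1/2}$ for some $g\in\mathcal G$. On the other hand, since $|m-g|\le2$, every $g\in\mathcal G$ satisfies
$$
\begin{aligned}
\xi_{1,g}(h)\ge{}&\rho^2-|\xi_{1,m}(h)|-|(\mathbb Q_1-P_X)(mf)|\\
&-\sup_{g'\in\mathcal G}|(\mathbb Q_1-P_X)(g'f)|-2\,\mathbb Q_1|f-h| .
\end{aligned}
$$
The first two error terms have expectation at most $C\rho/\sqrt n$. The third has expectation at most $2B\mathfrak R$, by symmetrization and the contraction principle. The fourth has expectation at most $2\lambda_0^r\le2\bar\Delta$.

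Thus, w.h.p., acceptance implies $\rho^2\lesssim\rho\bar\Delta^{1/2}+\bar\Delta+\mathfrak R$. This is impossible when $\rho^2\ge C(\delta_{n,n}+\mathfrak R)$ with $C$ large. ∎
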